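# How much data does a PAC-Bayes prior need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes bound can be vacuous for every prior, even one that knows the data distribution, unless the prior also sees some training examples. We determine how many it must see. To every binary class we attach an integer $r$, at most its VC dimension. For empirical risk minimization with ties broken by any fixed order, an oracle prior conditioned on $r$ selected examples is within KL divergence $O(\log n)$ of the unperturbed output. With $r-1$ examples, the divergence is unbounded for every empirical risk minimizer. For halfspaces in $\mathbb R^p$ we have $r=p$, and for one hidden layer of $w$ threshold units we have $r=wp$. For these classes, no learning algorithm of any kind can do with fewer. The examples must be selected: if $m$ of them are set aside in advance, the best bound for halfspaces is of order $p/m$, however large the sample.

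## 1. INTRODUCTION

A PAC-Bayes bound (McAllester, 1999) charges a learning rule for the Kullback–Leibler (KL) divergence between its output and a prior. The prior may depend on the data distribution, and the expected charge is smallest for the *oracle prior*, the average output of the rule (Langford and Blum, 2003).

Even this prior can fail. Dziugaite et al. (2021) constructed a learning rule whose bound is vacuous under the oracle prior and becomes nonvacuous once that prior is conditioned on part of the sample. They concluded that data in the prior can be essential. Livni and Moran (2020) proved that, for thresholds on the line, every successful learner has an arbitrarily large divergence from its oracle prior on some distribution. These results leave two questions: how many examples does the prior need, and which ones?

We answer both for empirical risk minimization (ERM) over an arbitrary binary class. We allow the $m$ examples given to the prior to be selected after the sample is drawn, which adds only $O(m\log n)$ to the divergence. The number needed is then exactly a combinatorial quantity $r$, at most the VC dimension $d$ (Theorem 3.2). With $r$ examples, the data-dependent oracle prior of Dziugaite et al. achieves divergence $O(\log n)$ for every distribution. The posterior is a point mass, so no derandomization is required. With $r-1$ examples, no function of $n$ bounds the divergence. The examples to select are found among those whose resampling almost always changes the output.

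A second lower bound holds for all learners, including improper and randomized ones. If the class contains $k$ independent families of thresholds, a prior that sees $m<k$ examples cannot certify risk below $(1-m/k)/2$ in the worst case. For halfspaces and shallow threshold networks, $k=r$. We also treat the usual protocol, in which the prior's examples are chosen independently of the sample. For halfspaces, its best worst-case bound is within a constant factor of the bound obtained by training on those examples alone.

Earlier priors that work for all VC classes see far more data. Those of Catoni (2007), Steinke and Zakynthinou (2020) and Grünwald, Steinke and Zakynthinou (2021) see the whole sample, mixed with a ghost sample. Sample compression schemes also give priors (Laviolette and Marchand, 2007). The best general scheme keeps $O(d^2\log^2 d)$ examples and outputs a specially built majority vote (Cai et al., 2026). To recover the first consistent classifier in a fixed order, the best scheme keeps $2^{O(d)}$ examples (Chernikov, 2026). Those schemes need no knowledge of the distribution, and their side information does not grow with $n$. PAC-Bayes analysis tolerates both such knowledge and logarithmic side information, and we show that the count then drops to at most $d$.

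Our upper bound starts from the observation, used by Steinke and Zakynthinou, that consistent tie-breaking limits the number of outputs on a supersample. We apply it to a polynomially larger supersample and count collisions between two subsamples. This step resembles the planting proof of the spread lemma (Mossel et al., 2022). A supersaturation argument in the style of Erdős (1964) then reduces the count to $r$. Our lower bounds build on the Ramsey and binary search method of Alon, Livni, Malliaris and Moran (2019) and Livni and Moran (2020). The dilution step in Theorem 5.3 is borrowed from Alon, Bassily and Moran (2019).

## 2. PRELIMINARIES

Let $Z=X\times\{0,1\}$, and let $\mathcal H\subseteq\{0,1\}^X$ have VC dimension $d$, where $1\le d<\infty$. Write $\Pi(t)$ for the largest number of labelings of $t$ points by $\mathcal H$. By the Sauer–Shelah lemma, $\Pi(t)\le(et/d)^d$ for $t\ge d$. Logarithms are natural.

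The sample is $S=(z_1,\dots,z_n)\sim\mathcal D^n$, with $z_j=(x_j,y_j)$, and $S_J$ is its part indexed by $J\subseteq[n]$. A *rule* maps $S$ to a distribution $Q(S)$ on classifiers. Risk and empirical risk under the 0–1 loss are $L_{\mathcal D}$ and $L_S$. A rule is *proper* if $Q(S)$ is supported on $\mathcal H$. It is an *ERM rule* if $Q(S)$ is supported on the minimizers of $L_S$ in $\mathcal H$.

We use the linear bound, in the form stated by Dziugaite et al.

**Theorem 2.1** (McAllester, 2013; Catoni, 2007). *Fix $\beta,\delta\in(0,1)$ and a prior $P$. With probability at least $1-\delta$, every $Q$ satisfies*
$$L_{\mathcal D}(Q)\le\Psi_{\beta,\delta}(Q,P;S):=\frac{L_S(Q)}{\beta}+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta)}{2\beta(1-\beta)|S|}.$$

A *prior family* assigns to each $J\subseteq[n]$ a prior $P_J(S_J)$, which may depend on $\mathcal D$. The *oracle family* of a rule is $P_J^*(S_J)=\mathbb E[Q(S)\mid S_J]$. Let $m<n$ and $M=\sum_{i\le m}\binom ni$. Condition on $S_J$, apply Theorem 2.1, and take a union bound. With probability at least $1-\delta$,
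$$L_{\mathcal D}(Q(S))\le\min_{|J|\le m}\Psi_{\beta,\delta/M}\big(Q(S),P_J(S_J);S\setminus S_J\big).\tag{1}$$
Since $\log M\le m\log(n+1)$, the quantity to control is
$$\mathrm{KL}_m(S):=\min_{|J|\le m}\mathrm{KL}\big(Q(S)\,\|\,P_J(S_J)\big).$$

Say that *$m$ examples suffice* for a sequence of rules, one for each $n$, if
$$\sup_{\mathcal D}\ \inf_{(P_J)}\ \mathbb E\min\{1,\mathrm{KL}_m(S)/n\}\longrightarrow0 .$$
Let $\kappa_{\mathrm{ERM}}(\mathcal H)$ be the least $m$ that suffices for some sequence of ERM rules. Let $\kappa(\mathcal H)$ be the least $m$ that suffices for some sequence of rules whose expected risk tends to zero uniformly over realizable distributions.

In these definitions $\mathcal D$ ranges over finitely supported distributions, so measurability plays no role. Our upper bounds hold for every $\mathcal D$ when $X$ and $\mathcal H$ are standard Borel and both the rule and the map $(h,x)\mapsto h(x)$ are measurable.

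## 3. THE NUMBER OF EXAMPLES A PRIOR NEEDS

The relevant dimension counts the thresholds and exceptional points that a classifier can position independently of one another.

**Definition 3.1.** An *array* in $\mathcal H$ with $q$ rows and length $\ell$ consists of points $x_{i,a}$, for $i\in[q]$ and $a\in[\ell]$, and classifiers $h_t\in\mathcal H$, for $t\in[\ell]^q$. Each row $i$ must satisfy one of the following identities for all $a$ and $t$:
$$h_t(x_{i,a})=\mathbf 1[a\le t_i],\qquad h_t(x_{i,a})=\mathbf 1[a=t_i],\qquad h_t(x_{i,a})=\mathbf 1[a\ne t_i].$$
A row of the first type is a *threshold row*, and the others are *point rows*. The *rank* $r=r(\mathcal H)$ is the largest $q$ for which there are arrays with $q$ rows of every length. The *threshold rank* $k=k(\mathcal H)$ is defined in the same way, using only threshold rows.

The points $x_{1,2},\dots,x_{q,2}$ of an array are shattered, so $k\le r\le d$. These configurations come from model theory. They are finite, single-formula versions of the ict and ird patterns of Shelah (1990); see also the local dp-rank of Guingona and Hill (2011).

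**Theorem 3.2.** *For every class $\mathcal H$ of finite VC dimension $d\ge1$,*
$$k(\mathcal H)\ \le\ \kappa(\mathcal H)\ \le\ \kappa_{\mathrm{ERM}}(\mathcal H)\ =\ r(\mathcal H)\ \le\ d .$$

The theorem follows from the quantitative results of the next two sections.

**Example 3.3** (Halfspaces and threshold networks). Let $p\ge2$. Consider intersections of $w$ halfspaces in $\mathbb R^p$, or threshold networks on $\mathbb R^p$ with one hidden layer of $w$ units. Halfspaces label $t$ points in $O(t^p)$ ways, so $\Pi(t)=O(t^{wp})$. An array gives $\ell^q$ labelings of at most $q\ell$ points. Hence $r\le wp$.

Conversely, take a polyhedron with $w$ facets, and choose $p$ affinely independent points in the relative interior of each facet. Through each point draw a short segment normal to its facet. Any choice of one point on each of the $wp$ segments determines $w$ hyperplanes close to the original ones. If the segments are short enough, the resulting polyhedron contains each segment exactly up to the chosen point. The segments thus carry $wp$ threshold rows of any length, and
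$$\kappa=\kappa_{\mathrm{ERM}}=wp .$$
For halfspaces this is $p$. For $p\ge4$ and large $w$ it is much smaller than the VC dimension, which is $\Omega(wp\log w)$ (Csikós, Mustafa and Kupavskii, 2019). ◁

**Example 3.4** (Sparse sets). Let $\mathcal H$ consist of the subsets of $\mathbb N$ of size at most $s$. Then $k=0$ and $r=d=s$, so $\kappa_{\mathrm{ERM}}=s$. Under a realizable distribution, the rule that returns the observed positive points has at most $2^s$ outputs. A uniform prior on them shows that $\kappa=0$. ◁

## 4. PRIORS FROM A FEW EXAMPLES

Fix a regularizer $R:\mathcal H\to\mathbb R$ and a linear order on $\mathcal H$. Suppose that $L_S+R$ has a first minimizer $A(S)$ for every $S\in Z^n$. We call $A$ an *ordered rule*, and take $Q(S)$ to be the point mass at $A(S)$. Taking $R=0$ and a well-order gives an ordered ERM rule for any class.

**Theorem 4.1.** *Let $A$ be an ordered rule on $n\ge2d$ examples, equipped with its oracle family. For every $\mathcal D$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

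*(a)* $\mathrm{KL}_{2d-1}(S)\le5d\log(en/d)+2\log(2/\delta)$;

*(b)* $\mathrm{KL}_{d}(S)\le(d+1)\big(2d\log(en/d)+\log(4/\delta)\big)$;

*(c)* $\mathrm{KL}_{r}(S)\le C\log(n/\delta)$, *where $C$ depends only on $\mathcal H$.*

The proof is in Appendix A. Integrating the tail in (c) gives $\mathbb E\,\mathrm{KL}_r(S)\le C(1+\log n)$. The constant $C$ involves a Ramsey number, so (a) and (b) are the versions to use when the dependence on $d$ matters.

For $n\ge4d$, part (a) shows that, with probability at least $1-\delta$, the right side of (1) with $m=2d-1$ is at most
$$\frac{L_{S\setminus S_J}(A(S))}{\beta}+O\!\left(\frac{d\log(en/d)+\log(1/\delta)}{\beta(1-\beta)n}\right)$$
for some $|J|<2d$. So the ordinary PAC-Bayes theorem recovers the classical VC rate for a deterministic classifier trained on all the data.

The proof of (c) also identifies $J$. Call an example *pinned* if replacing it by a fresh draw preserves $A(S)$ with probability at most $\eta$, where $\eta$ is a suitable inverse polynomial in $n/\delta$. With high probability at most $r$ examples are pinned, and $J$ can be taken among them. They play the part of support vectors for an arbitrary class.

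## 5. FEWER EXAMPLES DO NOT SUFFICE

The following results are proved in Appendices B and C. In the first two, the number $B$ may be arbitrarily large compared with $n$.

**Theorem 5.1.** *Suppose $r\ge1$. For every ERM rule on $n$ examples and every $B>0$, there is a finitely supported $\mathcal D$ such that every prior family satisfies*
$$\mathbb P\big(\mathrm{KL}_{r-1}(S)>B\big)\ge1-C_rn^{-1/3},$$
*where $C_r$ depends only on $r$.*

**Theorem 5.2.** *Suppose $k\ge1$. For every rule on $n$ examples and all $B,\varepsilon>0$, there is a finitely supported realizable $\mathcal D$ with the following property. For every prior family, with probability at least $1-\varepsilon$, every $J\subseteq[n]$ satisfies*
$$\mathrm{KL}\big(Q(S)\,\|\,P_J(S_J)\big)>B\qquad\text{or}\qquad L_{\mathcal D}(Q(S))\ge\frac12\Big(1-\frac{|J|}{k}\Big)-\varepsilon .$$

The case $k=1$, $J=\emptyset$ is the impossibility result of Livni and Moran.

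*Proof of Theorem 3.2.* Theorems 4.1(c) and 5.1, with $B=n$, give $\kappa_{\mathrm{ERM}}=r$. ERM learns every VC class, so $\kappa\le\kappa_{\mathrm{ERM}}$. If $m<k$, apply Theorem 5.2 with $B=n$ and $\varepsilon=1/(8k)$. For the resulting distribution and every prior family,
$$\mathbb E\min\{1,\mathrm{KL}_m(S)/n\}+\mathbb E L_{\mathcal D}(Q(S))\ge\frac78\cdot\frac3{8k}.$$
Hence $\kappa\ge k$. ∎

Dziugaite et al. require $J$ to be independent of $S$. That restriction is costly.

**Theorem 5.3.** *Suppose $k\ge1$ and $k-1\le m<n$. For every rule on $n$ examples, there is a finitely supported realizable $\mathcal D$ such that*
$$\mathbb E\min\big\{1,\Psi_{\beta,\delta}(Q(S),P_J(S_J);S\setminus S_J)\big\}\ge\frac{k}{11(m+1)}$$
*for every prior family, every random $m$-element set $J$ independent of $S$, every $\beta\in(0,1)$ and every $\delta\in(0,1/2]$.*

For comparison, run the one-inclusion algorithm on $S_J$ alone. Its expected risk is at most $d/(m+1)$ (Haussler, Littlestone and Warmuth, 1994). Using its output as both prior and posterior gives
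$$\mathbb E\,\Psi_{1/2,\delta}\le\frac{2d}{m+1}+\frac{2\log(1/\delta)}{n-m}.$$
For halfspaces in $\mathbb R^p$, with $m\ge p$ and $n$ large, the best worst-case bound is therefore $\Theta(p/m)$, and a held-out test set attains it. A bound of order $(\log n)/n$ requires $\Omega(n/\log n)$ examples chosen in advance, but only $p$ selected ones.

## REFERENCES

- N. Alon, R. Bassily and S. Moran (2019). Limits of private learning with access to public data. *NeurIPS*.
- N. Alon, R. Livni, M. Malliaris and S. Moran (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- P. Assouad (1983). Densité et dimension. *Ann. Inst. Fourier* 33.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth (2026). Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
- O. Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
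- A. Chernikov (2026). Proper sample compression schemes for VC classes. arXiv:2611.40502.
- M. Csikós, N. Mustafa and A. Kupavskii (2019). Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20.
- G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino and D. M. Roy (2021). On the role of data in PAC-Bayes bounds. *AISTATS*. arXiv:2006.10929.
- P. Erdős (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2.
- R. Graham, B. Rothschild and J. Spencer (1990). *Ramsey Theory*, 2nd ed. Wiley.
- P. Grünwald, T. Steinke and L. Zakynthinou (2021). PAC-Bayes, MAC-Bayes and conditional mutual information: fast rate bounds that handle general VC classes. *COLT*.
- V. Guingona and C. D. Hill (2011). On VC-density over indiscernible sequences. arXiv:1108.2554.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
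- D. Haussler, N. Littlestone and M. K. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115.
- J. Langford and A. Blum (2003). Microchoice bounds and self bounding learning algorithms. *Machine Learning* 51.
- F. Laviolette and M. Marchand (2007). PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *JMLR* 8.
- R. Livni and S. Moran (2020). A limitation of the PAC-Bayes framework. *NeurIPS*.
- D. McAllester (1999). Some PAC-Bayesian theorems. *Machine Learning* 37.
- D. McAllester (2013). A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118.
- E. Mossel, J. Niles-Weed, N. Sun and I. Zadik (2022). A second moment proof of the spread lemma. Preprint.
- S. Shelah (1990). *Classification Theory*, 2nd ed. North-Holland.
- T. Steinke and L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. *COLT*.

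# Supplementary Materials

## Appendix A. Proof of Theorem 4.1

Let $S'$ agree with $S$ on $J$ and consist of fresh draws elsewhere, and put
$$\pi_J(S)=\mathbb P\big(A(S')=A(S)\mid S\big).$$
This is the mass that $P_J^*(S_J)$ gives to $A(S)$, so $\mathrm{KL}(Q(S)\|P_J^*(S_J))=\log(1/\pi_J(S))$. Write $s_j=\pi_{[n]\setminus\{j\}}$, and call $j$ *$\eta$-pinned* if $s_j(S)\le\eta$.

*Sketch.* Draw two samples from a pool with $N$ candidates for each coordinate. Up to factors depending on $n$, their outputs coincide with probability at least $N^{-d}$. They share more than $d$ examples with probability only $N^{-d-1}$. Most coincidences therefore occur when few examples are shared, which gives (a) and (b). For (c), an unpinned example can be withheld from the prior at logarithmic cost, while $r+1$ pinned examples would generate a long array with $r+1$ rows.

### A.1. Parts (a) and (b)

**Lemma A.1.** *If $A(S)$ and $A(S')$ agree at $x_j$ and $x_j'$ whenever $z_j\ne z_j'$, then $A(S)=A(S')$. In particular, $A$ takes at most $\Pi(|U|)$ values on samples whose inputs lie in a finite set $U$.*

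*Proof.* Put $h=A(S)$ and $h'=A(S')$. The hypothesis gives
$$(L_S+R)(h)-(L_S+R)(h')=(L_{S'}+R)(h)-(L_{S'}+R)(h').$$
The left side is nonpositive and the right side is nonnegative. So both classifiers minimize both objectives. Each is a first minimizer, so $h=h'$. ∎

**Lemma A.2.** *For an integer $N\ge2$, let $w_J=N^{-|J|}(1-1/N)^{n-|J|}$. With probability at least $1-\delta$,*
$$\sum_{J\subseteq[n]}w_J\,\pi_J(S)\ge\frac{\delta}{\Pi(nN)}.$$

*Proof.* Draw a table $T=(z_{j,a})_{j\in[n],a\in[N]}$ of independent examples. Draw $u,u'$ independently and uniformly from $[N]^n$. Set $S=(z_{j,u_j})_j$ and $S'=(z_{j,u_j'})_j$, and let
$$\chi=\mathbb P\big(A(S')=A(S)\mid T,u\big).$$

Given $T$, the outputs of $A$ partition $[N]^n$, and $\chi$ is the uniform measure of the cell containing $u$. Thus $\mathbb E[1/\chi\mid T]$ is the number of cells, which is at most $\Pi(nN)$ by Lemma A.1.

The set $J=\{j:u_j=u_j'\}$ is independent of $S$ and has law $(w_J)$. Given $S$ and $J$, the coordinates of $S'$ outside $J$ are fresh draws. Hence $\mathbb E[\chi\mid S]=\sum_Jw_J\pi_J(S)$. By Jensen's inequality, the reciprocal of this sum has mean at most $\Pi(nN)$. Markov's inequality finishes the proof. ∎

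Put $b=en/d$, and let $m\ge d$. We have $\Pi(nN)\le(bN)^d$ and
$$\sum_{|J|>m}w_J\le\binom n{m+1}N^{-m-1}\le(b/N)^{m+1}.$$
If $N^{m+1-d}\ge(2/\delta)b^{m+1+d}$, the last quantity is at most $\delta/(2(bN)^d)$. On the event of Lemma A.2, some $|J|\le m$ then has $\pi_J(S)\ge\delta/(2(bN)^d)$. That is,
$$\mathrm{KL}_m(S)\le d\log(bN)+\log(2/\delta).$$
For (a), take $m=2d-1$ and $N=\lceil(2/\delta)^{1/d}b^3\rceil$. For (b), take $m=d$ and $N=\lceil(2/\delta)b^{2d+1}\rceil$. Rounding up at most doubles $N$, and $b\ge2$, which gives the stated bounds.

### A.2. Withholding an unpinned example

**Lemma A.3.** *For $j\in J$ and $\theta>0$, we have $\mathbb P\big(\pi_{J\setminus\{j\}}<\theta\,\pi_J\,s_j\big)\le\theta$.*

*Proof.* The proof applies to any measurable map $A$. Suppose first that $A$ takes finitely many values. Condition on $S_{J\setminus\{j\}}$, and write $v=S_{[n]\setminus J}$. For each value $h$, define
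$$f_h(z_j,v)=\mathbf 1[A(S)=h],\quad g_h(z_j)=\mathbb E_vf_h,\quad g_h'(v)=\mathbb E_{z_j}f_h,\quad\mu_h=\mathbb Ef_h .$$
When $A(S)=h$, we have $\pi_J=g_h(z_j)$, $s_j=g_h'(v)$ and $\pi_{J\setminus\{j\}}=\mu_h$. Since $f_h\le1$ and $z_j$ is independent of $v$,
$$\mathbb E\frac{\pi_Js_j}{\pi_{J\setminus\{j\}}}=\sum_{h:\mu_h>0}\frac{\mathbb E[f_hg_hg_h']}{\mu_h}\le\sum_{h:\mu_h>0}\frac{\mu_h^2}{\mu_h}=1 .$$
The claim follows from Markov's inequality.

In general, compose $A$ with each member of a refining sequence of finite partitions of $\mathcal H$ that separates points. The three probabilities decrease to those for $A$. A strict inequality between the limits holds at all late stages, so Fatou's lemma gives the claim. ∎

### A.3. At most $r$ examples are pinned

We use the product Ramsey theorem (Graham, Rothschild and Spencer, 1990). Given $q$, $s$ and a number of colors, there is $N$ such that every coloring of $\binom{[N]}2^q$ is constant on some product $\prod_i\binom{B_i}2$ with all $|B_i|=s$.

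**Lemma A.4.** *For all $q$ and $\ell$ there is $N$ with the following property. Let points $x_{i,a}$ and classifiers $h_t\in\mathcal H$ be given for $i\in[q]$, $a\in[N]$ and $t\in[N]^q$. Suppose that, whenever $t$ and $t'$ differ exactly in coordinate $i$, the classifiers $h_t$ and $h_{t'}$ disagree at $x_{i,t_i}$ or at $x_{i,t_i'}$. Then $\mathcal H$ has an array with $q$ rows and length $\ell$.*

*Proof.* For pairs $a_i<b_i$, $i\in[q]$, let $a=(a_1,\dots,a_q)$, and let $a^i$ be $a$ with $a_i$ replaced by $b_i$. Color this tuple of pairs by the $3q$ bits
$$h_{a^i}(x_{i,a_i}),\qquad h_a(x_{i,a_i}),\qquad h_a(x_{i,b_i})\qquad(i\in[q]).$$
Take a monochromatic product with $|B_i|=2\ell+1$, and call its three bits for row $i$ respectively $\alpha_i^-,\alpha_i^0,\alpha_i^+$. Remove the largest element of each $B_i$, and identify the rest with $[2\ell]$.

The removed elements can complete any remaining index to a pair. Hence, for all $t\in[2\ell]^q$ and $c\in[2\ell]$, the bit $h_t(x_{i,c})$ equals $\alpha_i^-$, $\alpha_i^0$ or $\alpha_i^+$ according as $c<t_i$, $c=t_i$ or $c>t_i$. By hypothesis, these three bits are not all equal.

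If $\alpha_i^-=\alpha_i^+$, the first $\ell$ indices give a point row. Otherwise, after reversing the order of the row if necessary, $\alpha_i^-=1$ and $\alpha_i^+=0$. Using odd indices for points and even indices for classifiers then gives a threshold row. ∎

Now let $q=r+1$. Fix a length $\ell$ at which $\mathcal H$ has no array with $q$ rows, and take $N$ from Lemma A.4. These numbers depend only on $\mathcal H$.

**Lemma A.5.** *The probability that at least $q$ indices are $\eta$-pinned is at most $n^q(qN^{q+1}\eta)^{1/N^q}$.*

*Proof.* Fix $q$ indices, written as $1,\dots,q$, and let $E$ be the set of samples in which they are all $\eta$-pinned. Draw the other coordinates once. For each $i\in[q]$, draw independent examples $z_{i,1},\dots,z_{i,N}$. For $t\in[N]^q$, let $S^t$ be the sample with $z_{i,t_i}$ in coordinate $i$. Then
$$\mathbb P(S^t\in E\text{ for all }t)\ge\mathbb P(S\in E)^{N^q}.$$
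To see this, start with $\mathbf 1_E$ and treat the $q$ variables in turn. Replace the current variable by $N$ independent copies, and multiply the resulting $N$ functions. By Jensen's inequality, the new mean is at least the $N$th power of the old one.

There are always $t,t'$ differing in exactly one coordinate with $A(S^t)=A(S^{t'})$. Otherwise Lemma A.1 would verify the hypothesis of Lemma A.4 for $h_t=A(S^t)$, contrary to the choice of $\ell$.

For a fixed such pair, differing in coordinate $i$, the sample $S^{t'}$ is $S^t$ with coordinate $i$ redrawn. Hence
$$\mathbb P\big(S^t\in E,\ A(S^t)=A(S^{t'})\big)=\mathbb E[\mathbf 1_E\,s_i]\le\eta .$$
There are at most $qN^{q+1}$ pairs, so $\mathbb P(S\in E)^{N^q}\le qN^{q+1}\eta$. Sum the resulting bound over the choices of indices. ∎

### A.4. Part (c)

Set
$$\eta=\frac{(\delta/n^q)^{N^q}}{qN^{q+1}},\qquad\theta=\frac{\delta}{2d(n+1)^{2d}} .$$
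By part (a), Lemma A.5 and a union bound in Lemma A.3, the following hold together with probability at least $1-3\delta$:

1. Some $J_0$ with $|J_0|<2d$ has $\log(1/\pi_{J_0})\le5d\log(en/d)+2\log(2/\delta)$.
2. At most $r$ indices are $\eta$-pinned.
3. For all $|J|\le2d$ and $j\in J$, we have $\pi_{J\setminus\{j\}}\ge\theta\pi_Js_j$.

Remove the unpinned indices from $J_0$ one at a time. The remaining set $J$ has $|J|\le r$ and $\pi_J\ge(\theta\eta)^{2d}\pi_{J_0}$. Each of $\log(1/\theta)$, $\log(1/\eta)$ and $\log(1/\pi_{J_0})$ is at most $\log(n/\delta)$ times a constant depending only on $\mathcal H$. Replacing $\delta$ by $\delta/3$ proves (c). ∎

## Appendix B. Bounded divergence forces flat predictions

All three lower bounds rest on one fact. On a suitable array, a posterior with bounded divergence can change its prediction along a row only at examples that the prior has seen.

### B.1. Two counting lemmas

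In this subsection, $(x_a)_{a\in I}$ are points indexed by a finite interval of integers. Let $(Q_t)_{t\in I}$ be posteriors, let $P$ be a prior, and let $B,\gamma>0$. Write $F_t(a)=Q_t\{h:h(x_a)=1\}$. Call $t$ *cheap* if $\mathrm{KL}(Q_t\|P)\le B$. The first lemma is a variant of the sensitivity lemma of Livni and Moran.

**Lemma B.1.** *Suppose that, for some $c$, we have $F_t(a)\ge c+\gamma$ whenever $a<t$, and $F_t(a)\le c-\gamma$ whenever $a>t$. Then fewer than $2^{2B/\gamma^2+2}$ indices are cheap. The same holds with the cases $a<t$ and $a>t$ exchanged.*

*Proof.* Suppose that $2^{g+1}$ indices are cheap. Keep every other one, and place them in order at the leaves of a complete binary tree of depth $g$. Label each internal node by an index strictly between the leaves of its two subtrees.

Follow a uniformly random path to a leaf $T$, through nodes labeled $a_1,\dots,a_g$. The signs $\sigma_e=\operatorname{sign}(T-a_e)$ are independent and uniform, and $a_e$ is determined by the earlier signs. Let $G(h)=\sum_e\sigma_eh(x_{a_e})$.

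Since $\sigma_e(F_T(a_e)-c)\ge\gamma$ and $\mathbb E\sigma_e=0$, we have $\mathbb E_\sigma\mathbb E_{h\sim Q_T}G(h)\ge g\gamma$. For fixed $h$, successive conditioning gives $\mathbb E_\sigma e^{\gamma G(h)}\le e^{g\gamma^2/2}$. By the Donsker–Varadhan and Jensen inequalities,
$$g\gamma^2\le B+\mathbb E_\sigma\log\mathbb E_{h\sim P}e^{\gamma G(h)}\le B+g\gamma^2/2 .$$
So $g\le2B/\gamma^2$, which proves the bound. For the other orientation, replace $h$ by $1-h$. ∎

**Lemma B.2.** *Suppose that each $Q_t$ is supported on $\mathcal H$, and that $|F_t(t)-F_t(a)|\ge\gamma$ whenever $a<t$. Then the number of cheap indices is bounded by a function of $d$, $B$ and $\gamma$.*

*Proof.* We may assume that some index is cheap. Restrict all classifiers to the points $x_a$, and condition $P$ on the labelings realized by $\mathcal H$. Neither step increases the divergences.

For cheap $a<t$, let $E=\{h:h(x_a)\ne h(x_t)\}$. Then $Q_t(E)\ge\gamma$. Data processing gives $B\ge Q_t(E)\log(1/P(E))-\log2$, so $P(E)\ge\xi:=e^{-(B+1)/\gamma}$. The sets $\{h:h(x_t)=1\}$, for cheap $t$, are thus $\xi$-separated in $L^1(P)$.

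These sets belong to the dual class of $\mathcal H$, which has VC dimension less than $2^{d+1}$ (Assouad, 1983). The size of a $\xi$-separated subfamily of a VC class is bounded in terms of $\xi$ and the dimension, uniformly over probability measures (Haussler, 1995). ∎

### B.2. The hard distributions

Suppose $\mathcal H$ has arrays with $q\ge1$ rows of every length. Restricting the indices of each row to a subset preserves its type. By the pigeonhole principle, we may therefore fix the row types.

We record an example on an array by its row $i$, its *position* $a$ and its label. When all rows are threshold rows, we also allow a *dummy* example $z_0=(x_{1,1},1)$, taken from the array before any restriction. Every $h_t$ labels it correctly, and it is regarded as belonging to no row. For a rule $Q$ on $n$ examples, put
$$F(S;i,a)=Q(S)\{h:h(x_{i,a})=1\}.$$

An array is *$\gamma$-homogeneous* if $F(S;i,a)$ changes by at most $\gamma$ when the sample positions and the test position $a$ are moved in a way that preserves all relations $<,=,>$ within each row. Rows, labels and dummies are kept fixed in this comparison.

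**Lemma B.3.** *For every rule, every $\gamma>0$ and every $\ell$, there is a $\gamma$-homogeneous array of length $\ell$ with the given row types.*

*Proof.* Start with a very long array. Color each set of $n+1$ positions by the table of all values $\lfloor F(S;i,a)/\gamma\rfloor$ that use only those positions. Entries are indexed by rows, labels, dummy indicators and the ranks of the positions within the set. The number of colors does not depend on the length of the array.

Ramsey's theorem gives a monochromatic set of $q\ell+n$ positions. Reserve the largest $n$, so that any nonempty set of at most $n+1$ remaining positions can be padded from above to size $n+1$. On the remaining positions, $\lfloor F/\gamma\rfloor$ depends on the positions only through their order relations. Split them into $q$ consecutive blocks of length $\ell$, and restrict row $i$ to block $i$. Order relations between different rows are now fixed. ∎

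For even $\ell$ and $\rho,\nu\in[0,1]$, define $\mathcal D_{\rho,\nu}$ as follows. With probability $1-\rho$, output the dummy. (We take $\rho=1$ if there are point rows.) Otherwise choose a row $i$ and a position $a$ uniformly.

- In a threshold row, the label is $\mathbf 1[a\le\ell/2]$.
- In a point row, the label is the value of $h_t(x_{i,a})$ for $t_i\ne a$, flipped independently with probability $\nu$. A flipped example is called *noisy*.

A position in a row is *occupied* if an example of $S$ lies there.

**Proposition B.4.** *Fix a rule on $n$ examples, $B,\varepsilon>0$, and $\rho,\nu$. For every sufficiently large even $\ell$, there is an array of length $\ell$ with the following property. For every prior family, with probability at least $1-\varepsilon$ over $S\sim\mathcal D_{\rho,\nu}^n$:*

*(i) no two examples share a row and a position;*

*(ii) whenever $\mathrm{KL}(Q(S)\|P_J(S_J))\le B$ and $S_J$ has no example in row $i$ with position in $[a,a']$,*
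$$|F(S;i,a)-F(S;i,a')|\le\varepsilon,$$
*provided that $a$ and $a'$ are unoccupied or that the rule is proper.*

*Proof.* Take a $\gamma$-homogeneous array with $\gamma=\varepsilon/(14n)$. Fix $J$ and $j\notin J$. Condition on all examples other than $z_j$, on $z_j$ lying in row $i$, and on whether it is noisy. Its position $t$ is uniform on $[\ell]$, and the prior $P_J(S_J)$ does not depend on $t$.

Delete from row $i$ the positions of the other examples, and cut the row at its midpoint. This leaves at most $n+1$ intervals. Fix one of them, $I$. For $t\in I$, let $Q_t$ be the posterior when $z_j$ has position $t$, and define $F_t$ as in Section B.1. The label of $z_j$ is constant on $I$. By homogeneity, there are numbers $\alpha^-,\alpha^0,\alpha^+$ such that, for $a,t\in I$, the value $F_t(a)$ is within $\gamma$ of $\alpha^-$, $\alpha^0$ or $\alpha^+$ according as $a<t$, $a=t$ or $a>t$.

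If $|\alpha^--\alpha^+|>4\gamma$, Lemma B.1 bounds the number of cheap $t\in I$. Otherwise every interior point $t$ of $I$ satisfies
$$|F_t(t-1)-F_t(t+1)|\le6\gamma.\tag{2}$$
Suppose in addition that the rule is proper. If $|\alpha^--\alpha^0|>4\gamma$, Lemma B.2 bounds the number of cheap $t\in I$. Otherwise every interior point satisfies
$$|F_t(t-1)-F_t(t)|\le6\gamma.\tag{3}$$

Call $t$ *bad* if it is not interior to any of the intervals, or if it is cheap and violates (2), or if it is cheap, the rule is proper and it violates (3). There are at most $(n+1)(C'+3)$ bad positions, where $C'$ depends only on $d$, $B$ and $\gamma$. The probability that a bad position occurs for some pair $(J,j)$ is therefore at most $n2^n(n+1)(C'+3)/\ell$. This is below $\varepsilon$ for large $\ell$, regardless of the prior family.

Suppose no bad position occurs. Taking $J=\emptyset$ gives (i), and shows that both neighbors of each occupied position exist and are unoccupied. For (ii), move from $a$ to $a'$. On each run of unoccupied positions, $F(S;i,\cdot)$ varies by at most $\gamma$. Every occupied position encountered belongs to an example outside $J$. Crossing it costs at most $6\gamma$ by (2). For a proper rule, starting or stopping at it costs at most $12\gamma$ by (2) and (3). The total is at most $(n+1)\gamma+12n\gamma\le\varepsilon$. ∎

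## Appendix C. Proofs of Theorems 5.1–5.3

### C.1. Proof of Theorem 5.1

Apply Proposition B.4 with $q=r$, $\rho=1$, $\nu=n^{-2/3}$ and $\varepsilon=1/(2n)$. Order the examples in each row by position, breaking ties by index. Consider the event that:

- each threshold row contains examples with both labels;
- each point row contains a noisy example;
- each noisy example has an immediate predecessor in its row, and that predecessor is not noisy.

Noise is independent of position, so this event fails with probability at most
$$2r\Big(1-\frac1{2r}\Big)^n+r\Big(1-\frac\nu r\Big)^n+r\nu+n\nu^2 .$$
It therefore holds together with the event of Proposition B.4 with probability at least $1-C_rn^{-1/3}$. Assume that both hold.

Pair each noisy example with its predecessor. In each threshold row, pair the last positive example with the first negative one. Let $c\ge r$ be the number of pairs. The pairs are disjoint, and each consists of two consecutive examples in a row with opposite labels.

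Choose $t_i=\ell/2$ in threshold rows, and let $t_i$ be the position of a noisy example in point rows. Then $h_t$ errs only on the other noisy examples, so it makes exactly $c-r$ mistakes. Since $Q$ is an ERM rule, $nL_S(Q(S))\le c-r$.

Suppose some $J$ with $|J|\le r-1$ has divergence at most $B$. At least $c-r+1$ pairs contain no example of $S_J$. The rule is proper, so on each of these pairs its two predictions differ by at most $\varepsilon$. The labels are opposite, so the pair contributes at least $1-\varepsilon$ expected mistakes. Thus
$$nL_S(Q(S))\ge(c-r+1)(1-\varepsilon)\ge c-r+\tfrac12,$$
a contradiction. ∎

### C.2. Proof of Theorem 5.2

We may assume $\varepsilon<1/2$. Apply Proposition B.4 to $k$ threshold rows, with $\ell\ge2n/\varepsilon$ and any $\rho\in(0,1]$. The distribution is realized by $h_{(\ell/2,\dots,\ell/2)}$.

Work on the event of the proposition. Let $J$ have divergence at most $B$, and let $i$ be a row containing no example of $S_J$. At least $\ell/2-n$ of the pairs of positions $(a,a+\ell/2)$ have both members unoccupied. The two labels in such a pair are opposite, and the two predictions differ by at most $\varepsilon$. The risk conditional on row $i$ is therefore at least
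$$\frac{(\ell/2-n)(1-\varepsilon)}{\ell}\ge\frac12-\varepsilon .$$
Let $U_J$ be the number of rows that $S_J$ misses. We have shown that
$$L_{\mathcal D}(Q(S))\ge\frac{\rho\,U_J}{k}\Big(\frac12-\varepsilon\Big).\tag{4}$$
Take $\rho=1$ and use $U_J\ge k-|J|$. ∎

### C.3. Proof of Theorem 5.3

Use the distribution of Section C.2 with $\rho=k/(m+1)$, $B=n$ and a small $\varepsilon$. Write $\Psi$ for the bound in the statement and $L=L_{\mathcal D}(Q(S))$. Let $V=L$ if the divergence in $\Psi$ is at most $n$, and let $V=1$ otherwise.

Since $J$ is independent of $S$, we have $\mathbb EU_J=k\big(1-\frac1{m+1}\big)^m\ge k/e$. By (4),
$$\mathbb EV\ge\frac{k}{e(m+1)}\Big(\frac12-\varepsilon\Big)-\varepsilon.\tag{5}$$

Put $u=1/(2\beta(1-\beta)(n-m))$, so that $u\ge2/n$. A divergence above $n$ forces $\Psi>1$. Hence
$$V\le\min\{1,\Psi\}+(L-\Psi)_+ .$$
Apply Theorem 2.1 conditionally on $J$ and $S_J$, with $\delta e^{-t}$ in place of $\delta$. This gives $\mathbb P(L-\Psi>ut)\le\delta e^{-t}$ for $t\ge0$, and so $\mathbb E(L-\Psi)_+\le\min\{1,u\delta\}$.

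Because $\delta\le1/2$, we always have $\Psi\ge u\log(1/\delta)\ge u\delta$. It follows that $\mathbb EV\le2\,\mathbb E\min\{1,\Psi\}$. Since $4e<11$, inequality (5) gives the theorem once $\varepsilon$ is small enough in terms of $k$ and $m$. ∎

## Appendix D. Frequently Asked Questions

**Must the prior know the labels?** No. Keep the inputs indexed by $J$, and redraw the others from the input marginal. Then choose uniformly among the distinct outputs of $A$ over all labelings of these $n$ inputs. By Lemma A.1 there are at most $\Pi(n)$ such outputs, so this prior gives $A(S)$ mass at least $\pi_J(S)/\Pi(n)$. Theorem 4.1 therefore holds, with an additional $d\log(en/d)$, for priors built from the input marginal and the selected inputs alone.

**Does this settle the sample compression conjecture?** No. That conjecture asks for a decoder that does not know the distribution, with side information independent of $n$. Our priors use the input marginal and pay $O(\log n)$. We also make no claim that they can be computed efficiently.

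**Do the results apply to stochastic gradient descent?** Theorems 5.2 and 5.3 apply to every rule, including stochastic gradient descent and any randomized surrogate for it. Theorem 4.1 needs the property in Lemma A.1, which stochastic gradient descent need not have.

**What remains open?** We have determined $\kappa_{\mathrm{ERM}}$ for every VC class, and $\kappa$ whenever $k=r$. When $k<r$, a rule that does not minimize empirical risk exactly may need fewer than $r$ examples, as in Example 3.4. We do not know whether $\kappa=k$ for every class.
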